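# Estimating Diffusion Networks with Hidden Nodes: Identifiability from One Node, Sample Complexity & Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for inferring a network from cascades usually assume that every node reports its infection time. In practice most nodes never report, and even their number is unknown. Can the unobserved part of a network be recovered? How many nodes must be watched, and for how many cascades?

We show that one node is enough. Consider continuous-time diffusion with exponential delays, independently chosen sources and generic parameters. The distribution of the infection time of a single node determines a connected undirected network completely: its size, its edges and all its rates. So does the mean epidemic curve. The one-node result extends to networks with one-way edges.

For bounded-degree undirected networks in which every node is within distance $r$ of an observed node, we give a polynomial-time algorithm that reconstructs the hidden nodes and their edges. With random parameters, it recovers all but a small fraction of the neighborhoods of an $N$-node network from $O(\log N)$ cascades, and the whole network from polynomially many. Polynomially many are also necessary for exact recovery, and the dependence on $r$ must be at least doubly exponential.

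## 1. Introduction

A health agency sees an epidemic through a few sentinel clinics. A company sees a product spread through the customers who registered. In both cases the contagion travels mostly through nodes that are absent from the data, and the network of interest includes those nodes.

The theory of network inference was built for complete observations. Daneshmand et al. (2014) proved that, under an incoherence condition, $O(d^3\log N)$ cascades recover a continuous-time diffusion network with $N$ nodes and in-degree $d$. They closed by asking about missing observations and exogenous activations. We study the most severe form of missing data, in which some nodes are never observed and are not known to exist. The likelihood then no longer splits into convex problems, one per node. It is not even clear that there is a unique answer, since two hidden edges in series appear interchangeable and a hidden dead end appears invisible.

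**Overview of results.** We let each node start a cascade independently with an unknown probability $p$, and we prove three results.

1. *One node determines the network.* For generic parameters, the law of one node's infection time determines every edge through which that node can be reached, together with its rate. No condition on degrees, cycles or connectivity is needed (Theorem 1).
2. *A sparse set of observed nodes suffices for efficient recovery.* Under quantitative genericity conditions, $O(\log N)$ cascades recover a bounded-degree undirected network in which every node is within bounded distance of an observed one. The hidden nodes may be an arbitrarily large constant fraction of the network and may form a giant component (Theorem 5 and Corollary 6).
3. *Depth is expensive.* Any method needs a number of cascades doubly exponential in the depth of the hidden part (Theorem 11).

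The proofs separate two kinds of information. The exponents in a survival function are cut values of the network, and they do not involve $p$. They force the rates of any competing network to be linear forms in the true rates. Once this is known, a single generic value of $p$ behaves like a formal variable that sorts the cuts by the number of nodes they enclose. A rigidity lemma then rebuilds the network one node at a time.

**Related work.** Netrapalli & Sanghavi (2012), Abrahao et al. (2013), Daneshmand et al. (2014) and Pouget-Abadie & Horel (2015) give sample complexity bounds when all nodes are observed. Hoffmann & Caramanis (2019) allow noisy observations, again of all nodes.

Lokhov (2016) and Wilinski & Lokhov (2024) learn cascade models with unobserved nodes by message passing. They take the node set as known and evaluate recovery empirically. Matta et al. (2019) recover the subgraph among the observed nodes for linear dynamics. Anandkumar et al. (2011) reconstruct hidden nodes from delays along fixed routes, but only for sparse random graphs, and they show that general graphs are not identifiable in their model. We know of no earlier theorem that recovers the hidden part of a general network from cascades.

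The closest work on identifiability is negative. Lalovic & Kiss (2026) construct non-isomorphic graphs with equal rates whose infection counts have the same law. Theorem 1 shows that generic rates remove all such ambiguities. Keliger & Horváth (2026) show that reconstruction is ill-conditioned for a deterministic epidemic model.

We borrow several tools. The Markov chain on cuts goes back to Kulkarni (1986). Gutkin & Smilansky (2001) used rational independence to decode the spectrum of a metric graph. The filter in Lemma 9 is Prony's, and the counting argument in Theorem 11(a) is in the spirit of Mandache (2001).

## 2. Continuous-Time Diffusion Model

We use the model of Gomez-Rodriguez et al. (2011) with exponential transmission times, and the independent sources of Netrapalli & Sanghavi (2012).

### 2.1. Cascade generative process

A *network* is a finite simple graph $G=(V,E)$ with $N$ nodes and a rate $\alpha_e>0$ on each edge. An edge is either two-way or one-way, and each permitted direction is an *arc*. The network is *undirected* if all edges are two-way.

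In each cascade, every node is a source with probability $p\in(0,1)$, and every edge $e$ receives an exponential delay of rate $\alpha_e$. All these choices are independent. The infection time $t_v$ is the least total delay of a directed path from a source to $v$, or $\infty$ if there is no such path. We write $q=1-p$ and $X+v=X\cup\{v\}$.

### 2.2. Law of the infection times

Fix a nonempty set $I\subseteq V$. Let $B_t$ be the set of nodes from which $I$ can be reached with total delay at most $t$. By memorylessness, $B_t$ is a Markov chain started at $I$. Its *states* are the sets $X\supseteq I$ in which every node has a directed path to $I$ inside $X$.

The chain jumps from $X$ to a *successor* $X+v$ at rate $w(X,X+v)$, the total rate of the arcs from $v$ into $X$. We set $w=0$ for all other pairs. The exit rate of $X$ is the cut value
$$c(X)=\sum_Y w(X,Y)=\sum_{e\in\partial X}\alpha_e,$$
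where $\partial X$ is the set of edges with an arc entering $X$.

No node of $I$ is infected by time $t$ exactly when $B_t$ contains no source. Hence, for $J$ disjoint from $I$,
$$F_{I,J}(t):=\mathbb P(t_i>t\ \ \forall i\in I,\ \ t_j=0\ \ \forall j\in J)=p^{|J|}\,\mathbb E\big[q^{|B_t|};\,B_t\cap J=\emptyset\big].\tag{1}$$
In particular, for $I=\{a\}$,
$$F_a(t):=\mathbb P(t_a>t)=\sum_{k\ge1}q^kP_k(t),\qquad P_k(t):=\mathbb P(|B_t|=k).\tag{2}$$

When the cut values are distinct, the probability that the jumps up to time $t$ are exactly $X_0\to\dots\to X_k$ is
$$\prod_{j=1}^k w(X_{j-1},X_j)\ \sum_{j=0}^k\frac{e^{-c(X_j)t}}{\prod_{i\ne j}\big(c(X_i)-c(X_j)\big)}.\tag{3}$$
The coefficient of $e^{-c(X)t}$ in $\mathbb P(B_t=X)$ is therefore
$$\rho_X=\sum_{I=X_0\to\dots\to X_k=X}\ \prod_{j=0}^{k-1}\frac{w(X_j,X_{j+1})}{c(X_j)-c(X)}.\tag{4}$$

We often treat the rates as variables. Then $c$ and $w$ are linear forms, $\rho_X$ is a rational function, and $P_k$ is defined for all real rates by the matrix exponential. We use two facts throughout.

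**(F1)** *Distinct states have distinct forms $c$. For distinct states $X,X',Y$, the forms $c(X)-c(Y)$ and $c(X')-c(Y)$ are not proportional.*

Indeed, $X$ is the set of nodes that reach $I$ in $G-\partial X$, so $\partial X$ determines $X$. The two differences have coefficients in $\{0,\pm1\}$, so their ratio could only be $\pm1$. This would give $c(X)=c(X')$ or $c(X)+c(X')=2c(Y)$. Both are impossible for distinct 0/1 vectors.

**(F2)** *If the edges of $\partial X$ have rate zero and the edges inside $X$ have positive rates, then $\rho_X=1$.*

In this case $c(X)=0$, no denominator in (4) vanishes, and (4) is the probability that the chain reaches $X$.

## 3. Network Inference Problem

We observe $n$ independent cascades during a window $[0,T]$, and only on a set $O\subseteq V$ of *sensors*. We do not know $p$, $N$, or which hidden nodes were sources. The goal is to recover the network and its rates, up to renaming the hidden nodes.

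An arc is *relevant* for a node $a$ if it lies on a self-avoiding directed path ending at $a$. Other arcs never affect $t_a$. Let $G_a$ consist of $a$ and its relevant arcs, with their endpoints and rates. In a connected undirected network every edge has a relevant direction, so $G_a$ determines $G$.

The parameters are *generic* if $p$ and the rates are algebraically independent over $\mathbb Q$. This holds almost surely when they are drawn from a joint density.

## 4. Identifiability

*How many nodes must be observed?* One is enough, and it can be any node.

**Theorem 1.** *Let $G$ and $G'$ be networks of arbitrary sizes, each with generic parameters, and let $T>0$.*

*(a) If $a\in G$ and $a'\in G'$ satisfy $F_a=F'_{a'}$ on $[0,T]$, then $p=p'$, and there is an isomorphism $G_a\to G'_{a'}$ that maps $a$ to $a'$ and preserves all rates.*

*(b) Suppose that both networks are connected and undirected, with at least five nodes. If the expected fractions of infected nodes agree on $[0,T]$, then $p=p'$, and there is a rate-preserving isomorphism $G\to G'$.*

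The proof uses two lemmas, proven in Appendices A and B. In both, the chain starts from the root.

**Lemma 2.** *The rate of every edge with an arc relevant for $a$ is a rational linear combination of the forms $c(X)$.*

**Lemma 3 (Rigidity).** *Let $(G,a)$ and $(G',a')$ be rooted networks whose rates are linear forms in a common vector $x$. Assume that the forms within each network are linearly independent. Suppose that $P_k(t;x)=P'_k(t;x)$ for all $t$, all $x$ and all $k\le K$.*

*Then, for every state $W$ of $G$ with $|W|\le K$, there is a state $W'$ of $G'$ and a root-preserving bijection $W\to W'$ that maps the relevant arcs of $G[W]$ onto those of $G'[W']$ and preserves their rates as forms.*

**Proof of Theorem 1(a).** Delete all edges with no relevant arc, which changes neither chain. Both survival functions are analytic, so they agree for all $t\ge0$. Their values at zero give $q=q'$.

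By (2) and (3),
$$F_a(t)=\sum_X\kappa_Xe^{-c(X)t},\qquad \kappa_X=\sum_{k\ge|X|}\kappa_{X,k}(\alpha)\,q^k,$$
where the $\kappa_{X,k}$ are rational functions over $\mathbb Q$ and $\kappa_{X,|X|}=\rho_X$. By (F1), (F2) and genericity, the numbers $c(X)$ are distinct and no $\kappa_X$ is zero. The same holds in $G'$. Hence the two networks have the same set of cut values.

By Lemma 2, the vectors $\alpha$ and $\alpha'$ are both bases of the $\mathbb Q$-span of this set. Thus $\alpha'=M\alpha$ for an invertible rational matrix $M$.

Each equality between exponents, or between coefficients, is now an algebraic relation over $\mathbb Q$ in $(q,\alpha)$ alone. By genericity it holds identically. Comparing powers of $q$ gives $P_k(t;x)=P'_k(t;Mx)$ for all $k$, $t$ and $x$. Apply Lemma 3 in both directions to the largest states. ∎

Part (b) is proven in Appendix C.

**Remarks.** Genericity cannot be dropped. By (2), Lemma 2.2 and Theorem 1.1 of Lalovic & Kiss (2026) give counterexamples to (a) and (b) when all rates are equal.

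Some structure on the sources is also needed. Suppose that each cascade has one source, drawn from an unknown distribution. Take the star $u-a-v$ with rates $\alpha_1>\alpha_2$ and source probabilities $s_u,s_v$. It gives the same $F_a$ as the path $a-u-v$ with rates $\alpha_1,\alpha_2$ and source probabilities $s_u+s_v\alpha_2/\alpha_1$ and $s_v(1-\alpha_2/\alpha_1)$. Theorem 1 does allow arbitrarily small $p$, in which case almost every nonempty cascade has one uniform source.

## 5. Recovery Conditions

*When do finitely many cascades suffice?* From now on we make the following assumptions.

- The network is connected and undirected, with $N\ge3$ and maximum degree at most $d$.
- Every node is within graph distance $r$ of a sensor.
- The rates lie in $[\alpha_0,1]$ and $p\in[p_0,1-p_0]$, where $0<\alpha_0<1$ and $0<p_0<1/2$.

A quantity is *constant* or *bounded* if it is bounded in terms of $(d,r,\alpha_0,p_0)$ alone. The letter $C$ denotes such constants. Set
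$$K=2d^{2r+2},\qquad L=dK+1,\qquad h=\Big\lceil\frac{16L}{p_0\alpha_0}\Big\rceil,\qquad R_1=(2r+1)h+r.$$
At most $K$ nodes lie within distance $2r+2$ of any edge.

A *probe* is a pair $(I,J)$ of disjoint sets of sensors such that $I\neq\emptyset$ and $J$ contains every sensor outside $I$ within distance $R_1$ of $I$. Given a probe, $\kappa_X$ denotes the coefficient of $e^{-c(X)t}$ in $F_{I,J}$.

The two conditions below quantify genericity near a sensor $a$. They involve a margin $\eta\in(0,1/2]$ and a constant $D$ that is fixed in Section 6.1.

**Condition 1 (Separation).** We have $|f(q,\alpha)|\ge\eta$ for every nonzero integer polynomial $f$ in $q$ and the rates within distance $D$ of $a$ whose degree and coefficients are at most $D$ in absolute value.

**Condition 2 (Visibility).** We have $|\kappa_X|\ge\eta$ for every probe $(I,J)$ within distance $D$ of $a$ and every state $X$ with $|X|\le K$ and $X\cap J=\emptyset$.

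**Remarks for Conditions 1 and 2.** Neither condition restricts the graph. Although $\kappa_X$ depends on the whole network, both conditions hold for typical parameters with a margin independent of $N$ (proven in Appendix H).

**Proposition 4.** *Let $p$ and the rates be independent, with densities at most $\beta$ on their ranges. At any given sensor, Conditions 1 and 2 hold with probability at least $1-C\eta^{\gamma}$. Here $\gamma>0$ is a constant, and $C$ may also depend on $\beta$.*

## 6. Sample Complexity

*How many cascades does it take to see the hidden nodes?* For a fixed margin, the number is logarithmic in $N$, as it is when all nodes are observed.

**Theorem 5.** *There are constants $C$ and $D$ with the following property. If*
$$n\ge\eta^{-C}\log(N/\delta)\qquad\text{and}\qquad T\ge C\log(1/\eta),$$
*then, with probability at least $1-\delta$, Algorithm 1 satisfies both statements below.*

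1. *At every sensor where Conditions 1 and 2 hold, it returns the rooted subgraph induced by the ball of radius $r+2$, up to isomorphism, with every rate correct to within $\eta$.*
2. *If the conditions hold at all sensors, it returns $G$ up to renaming the hidden nodes, with every rate correct to within $\eta$.*

**Corollary 6.** *Draw the parameters as in Proposition 4, and let $\delta\le1/2$. For a constant $C$ that also depends on $\beta$, each statement below holds with probability at least $1-\delta$.*

1. *If $n\ge\delta^{-C}\log N$ and $T\ge C\log(1/\delta)$, the balls around all but a $\delta$ fraction of the sensors are recovered.*
2. *If $n\ge(N/\delta)^C$ and $T\ge C\log(N/\delta)$, the whole network is recovered.*

**Proof.** Choose $\eta$ so that the failure probability in Proposition 4 is at most $\delta^2/2$ for the first statement, and at most $\delta/(2N)$ for the second. Use Markov's inequality or a union bound, respectively. Then apply Theorem 5 with $\delta/2$. ∎

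**Remarks.** The constants are very large, and we make no claim of practicality. Section 8 shows that the factor in front of $\log N$ must be at least doubly exponential in $r$. We do not claim that our constant matches this bound.

### 6.1. Outline of Analysis

We read a list of possible rates from the tails of the functions $F_{I,J}$. We then decide how to assemble these rates using the derivatives of $F_a$ at zero.

Choose a constant $\ell\ge r+2$ that is at least twice the number of connected sets of size at most $K$ containing a given node, in any graph of maximum degree at most $d$. Let $R=\max\{R_1,\ell+2r+2\}$. Let $\varepsilon=\eta/C_0$, where $C_0$ is a sufficiently large constant. The constant $D$ is chosen last, larger than all the bounded distances, degrees and coefficients to which the conditions are applied below. None of these depends on $D$.

First, we find which sensors are near each other. For distinct sensors $a,b$ and the chain started at $a$, equation (1) gives
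$$g_{ab}:=pF_a(1)-F_{\{a\},\{b\}}(1)=p\,\mathbb E\big[q^{|B_1|};\,b\in B_1\big]\le(1-p_0)^{\operatorname{dist}(a,b)}.$$
If $\operatorname{dist}(a,b)\le R$, consider the event that the chain follows a shortest path to $b$ and makes no other jump before time 1. It gives
$$g_{ab}\ge g_0:=p_0^{R+2}\alpha_0^Re^{-d(R+1)}/R!.$$
Let $O_a$ consist of $a$ and the sensors whose estimated $g_{ab}$ exceeds $g_0/2$. If the estimates have error less than $g_0/4$, then $O_a$ contains all sensors within distance $R$ of $a$, and none beyond a constant distance $R'$. Consequently every nonempty $I\subseteq O_a$ gives a probe, with
$$J=\Big(\bigcup_{b\in I}O_b\Big)\setminus I.\tag{5}$$

Second, each rate can be expressed through small cuts. Call a set *anchored* if each of its connected components contains a sensor.

**Lemma 7.** *For every edge $uv$, the form $2\alpha_{uv}$ is a signed sum of at most 12 cut values of anchored sets. Each of these sets lies within distance $2r+1$ of $\{u,v\}$.*

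Third, the tail of a probe involves only boundedly many cuts, however large the network is. Call a state *low* if it avoids $J$ and $|\partial X|<h$. Call it *high* if it avoids $J$ and $|\partial X|\ge h$.

**Lemma 8.** *For any probe, all low states lie within distance $R_1$ of $I$. If $|I|$ is bounded and the cut values of the low states differ pairwise by at least $\eta$, then for all $t\ge0$,*
$$\Big|F_{I,J}(t)-\sum_{X\text{ low},\ c(X)<L}\kappa_Xe^{-c(X)t}\Big|\le\eta^{-C}e^{-Lt},$$
*and the coefficients in this sum satisfy $|\kappa_X|\le\eta^{-C}$.*

These two lemmas yield the list of rates.

**Lemma 9.** *Suppose that Conditions 1 and 2 hold at $a$. Estimate the functions $F_{I,J}$ of the probes (5) to accuracy $\eta^C$ at a suitable bounded set of times in $[0,C\log(1/\eta)]$. From these estimates one can compute, in time $\eta^{-C}$, a list of $O(1/\varepsilon)$ numbers such that:*

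1. *every rate within distance $\ell$ of $a$ is within $18\varepsilon$ of a listed number;*
2. *every listed number is within $18\varepsilon$ of $M(\alpha)$, for some linear form $M$ in the rates within bounded distance of $a$ such that $2M$ has integer coefficients of absolute value at most 12.*

A *candidate* is a connected rooted undirected graph of maximum degree at most $d$ and depth at most $\ell$, with rates $\tilde\alpha_e$ taken from the list. For a constant $U$ specified in Appendix G, we *accept* a candidate if it passes two tests.

- **(T1)** $|\sum_e u_e\tilde\alpha_e|\ge\eta/2$ for every nonzero integer vector $u$ with $\|u\|_\infty\le U$.
- **(T2)** For each $j\le\ell$, the $j$-th derivative at zero of its root's survival function is within $2^{-\ell-1}\eta$ of the estimate of $F_a^{(j)}(0)$. This derivative is computed with the estimated $q$.

**Lemma 10.** *Suppose that Condition 1 holds at $a$ and that the list has the properties in Lemma 9. Estimate $F_a$ to accuracy $\eta^C$ at a suitable bounded set of times in $[0,1]$. Then some candidate is accepted. In every accepted candidate, the ball of radius $r+2$ around the root is isomorphic to the ball around $a$, with rates correct to within $18\varepsilon$.*

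Lemmas 7–10 are proven in Appendices D–G.

**Proof of Theorem 5.** All the estimates are empirical frequencies. There are $O(N^2)$ events that might be needed, counting every pair of sensors and every probe within distance $2R'$ of a sensor. By Hoeffding's inequality and a union bound, all estimates have the required accuracy with probability at least $1-\delta$. Lemmas 9 and 10 then give the first statement.

For the second, keep the nodes within distance $r+1$ of the root in each recovered ball. Their weighted degrees $c(\{v\})$ are known to within $18d\varepsilon<\eta/4$. Merge a node in the ball of $a$ with a node in the ball of $b$ if $b\in O_a$ and their estimated weighted degrees differ by less than $\eta/2$.

Two copies of the same node are merged, since then $\operatorname{dist}(a,b)\le2r+2\le R$. Distinct nodes have distinct forms $c(\{v\})$, because $G$ is connected and $N\ge3$. By Condition 1 they are not merged. Finally, both ends of every edge lie within distance $r+1$ of a common sensor. The merged graph is therefore $G$. ∎

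## 7. Polynomial-Time Algorithm

*Can the reconstruction be done efficiently?* The only exhaustive searches are over objects of bounded size. Algorithm 1 therefore runs in time $O(nN^2)+N\eta^{-C}$.

> **Algorithm 1.** Network inference with hidden nodes
>
> **Require:** the sensors' infection times in $n$ cascades, and $d,r,\alpha_0,p_0,\eta$
>
> 1. Estimate $p$ and all $g_{ab}$, and form the sets $O_a$.
> 2. For each sensor $a$:
>    - compute the list of Lemma 9 from the probes (5);
>    - search for a candidate that passes (T1) and (T2);
>    - if there is one, record its ball of radius $r+2$.
> 3. Merge the balls of nearby sensors by weighted degree.
>
> **Return:** the balls and the merged network

## 8. Lower Bounds

*Are the large constants, and the polynomial in Corollary 6, avoidable?* They are not, even if $T=\infty$ and $p$ is known (proven in Appendix I).

**Theorem 11.** *Let the rates be independent and uniform on $[\alpha_0,1]$. There is $c_0=c_0(\alpha_0,p_0)>0$ such that the following hold for all large $r$ and $N$, respectively.*

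*(a) An estimator that recovers every tree of maximum degree at most 3 and depth at most $r$ from its root, with probability at least $2/3$, needs $n\ge\exp(c_02^{r/4})$ cascades.*

*(b) An estimator that recovers every network with at most $N$ nodes, $d=4$ and $r=3$, with probability at least $2/3$, needs $n\ge c_0N^{1/10}$ cascades.*

## 9. Conclusions

With independent sources and generic parameters, hiding nodes causes no loss of identifiability: the infection time of one node determines everything that can reach it. The cost of hidden nodes is statistical. For recovering most of a network, it is logarithmic in the size of the network and at least doubly exponential in the depth of the hidden part.

Our proofs rely on exponential delays and on a common source probability. They also exclude reciprocal arcs with different rates, because cut values do not in general determine those rates. Removing these restrictions, and finding the optimal dependence on $r$, remain open.

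## References

- Abrahao, B., Chierichetti, F., Kleinberg, R., and Panconesi, A. Trace complexity of network inference. *KDD*, 2013.
- Anandkumar, A., Hassidim, A., and Kelner, J. Topology discovery of sparse random graphs with few participants. arXiv:1102.5063, 2011.
- Carbery, A., Christ, M., and Wright, J. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12, 1999.
- Daneshmand, H., Gomez-Rodriguez, M., Song, L., and Schölkopf, B. Estimating diffusion network structures: Recovery conditions, sample complexity & soft-thresholding algorithm. *ICML*, 2014.
- Gomez-Rodriguez, M., Balduzzi, D., and Schölkopf, B. Uncovering the temporal dynamics of diffusion networks. *ICML*, 2011.
- Gutkin, B. and Smilansky, U. Can one hear the shape of a graph? *J. Phys. A*, 34, 2001.
- Hoffmann, J. and Caramanis, C. Learning graphs from noisy epidemic cascades. arXiv:1903.02650, 2019.
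- Keliger, D. and Horváth, I. Why is it easier to predict the epidemic curve than to reconstruct the underlying contact network? *J. Math. Biol.*, 92, 2026.
- Kulkarni, V. G. Shortest paths in networks with exponentially distributed arc lengths. *Networks*, 16, 1986.
- Lalovic, M. and Kiss, I. Z. Non-identifiability of a contact graph from ordered infection times. arXiv:2612.22458, 2026.
- Lokhov, A. Y. Reconstructing parameters of spreading models from partial observations. *NIPS*, 2016.
- Mandache, N. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems*, 17, 2001.
- Matta, V., Santos, A., and Sayed, A. H. Graph learning over partially observed diffusion networks: Role of degree concentration. arXiv:1904.02963, 2019.
- Netrapalli, P. and Sanghavi, S. Learning the graph of epidemic cascades. *SIGMETRICS*, 2012.
- Pouget-Abadie, J. and Horel, T. Inferring graphs from cascades: A sparse recovery framework. *ICML*, 2015.
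- Wilinski, M. and Lokhov, A. Y. Learning of networked spreading models from noisy and incomplete data. arXiv:2401.00011, 2024.

## A. Proof of Lemma 2

Delete the nodes that cannot reach $a$ and the edges with no relevant arc. It suffices to show that a rational vector $x$ of rates for which every $c(X)$ vanishes is zero.

Say that $u$ *dominates* $v$ if every directed path from $v$ to $a$ contains $u$. Consider an edge $uv$ in which neither end dominates the other. Take a path from $u$ to $a$ avoiding $v$, and a path from $v$ to $a$ avoiding $u$. Let $X$ be their union with $u$ and $v$ removed. Then $X$, $X+u$, $X+v$ and $X+u+v$ are states. The quantity
$$c(X+u)+c(X+v)-c(X)-c(X+u+v)$$
equals $x_{uv}$ for a one-way edge and $2x_{uv}$ for a two-way edge. Hence $x_{uv}=0$.

In every remaining edge one end $u$ dominates the other end $v$. Its relevant arc is $v\to u$, and $u$ is closer to $a$ than $v$ is. Each $v$ has at most one such edge: if there were two, to $u$ and $u'$, each of these nodes would lie on a shortest path from the other to $a$. So the remaining edges form a forest.

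Such an edge contributes $x_{uv}(\mathbf 1_{u\in X}-\mathbf 1_{v\in X})$ to $c(X)$. The indicator vectors of a maximal chain of states span $\mathbb R^V$. Hence $x$, viewed as a flow on the forest, has zero net flow at every node. It is therefore zero. ∎

## B. Proof of Lemma 3

**Matching the states.** By (3), the exponents in $P_k$ are among the forms $c(X)$ with $|X|\le k$. If $|X|=k$, then $c(X)$ has coefficient $\rho_X$, which is nonzero by (F2). So the forms $c(X)$ with $|X|=k$ are exactly the exponents that occur in $P_k$ and in no earlier $P_j$.

This gives a bijection $\phi$ between the states of size at most $K$ in the two networks. It preserves size, $c$ and $\rho$. We identify states through $\phi$.

**Matching the jump rates.** We prove by induction on $k$ that $w(X,Y)=w'(X,Y)$ whenever $|Y|\le k$. The case $k=1$ is empty. Assume the claim for some $k<K$, and write $\Delta=w-w'$.

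For $|X|\le k$, the Laplace transform of $\mathbb P(B_t=X)$ is
$$\psi_X(z)=\sum_{X_0\to\dots\to X_j=X}\frac{\prod_i w(X_{i-1},X_i)}{\prod_i(z+c(X_i))}.$$
By the induction hypothesis it is the same in both networks. For $|Y|=k+1$, equation (4) says that $\rho_Y=\sum_Xw(X,Y)\psi_X(-c(Y))$. Hence
$$\sum_{|X|=k}\Delta(X,Y)\,\psi_X(-c(Y))=0.\tag{6}$$

Fix $X$ of size $k$, and let $Y$ be a successor of $X$ in at least one network. Multiply (6) by $s=c(X)-c(Y)$ and restrict to the hyperplane $s=0$. By (F1), no other denominator vanishes identically there. Only the term of $X$ survives, and it gives $\Delta(X,Y)\rho_X=0$ on the hyperplane.

The function $\rho_X$ is not identically zero on this hyperplane. To see this, work in a network where $Y$ is a successor of $X$. Give positive rates to the edges inside $X$ and rate zero to all other edges, which is possible by linear independence. Then $s=0$, and $\rho_X=1$ by (F2).

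Thus the linear form $\Delta(X,Y)$ vanishes on the hyperplane, and
$$\Delta(X,Y)=\theta_Y\big(c(X)-c(Y)\big)$$
for some number $\theta_Y$. Both networks leave $X$ at total rate $c(X)$. Summing over the successors of $X$ in either network gives
$$\sum_Y\theta_Y\big(c(X)-c(Y)\big)=0.\tag{7}$$

Suppose that $Y$ is a successor only in $G'$, so that $\Delta(X,Y)=-w'(X,Y)$. Expand in the rates of $G'$. An edge with an arc from the added node into $X$ has coefficient 1 in both $w'(X,Y)$ and $c(X)-c(Y)$. Hence $\theta_Y=-1$.

Now expand (7) in the rates of $G$, and take an edge $e$ with both ends in $X$. It occurs neither in $c(X)$ nor in the cut of any successor of $X$ in $G$. Its coefficient in (7) is therefore the number of sets $Y$ that are successors only in $G'$ and have $e\in\partial Y$. This number must be zero.

So, for every such $Y$, no edge inside $X$ belongs to $\partial Y$. This forces $X\subseteq Y$ in $G$, since otherwise a path inside $X$ from $X\setminus Y$ to $a$ would enter $Y$. But then $Y$ is a successor in $G$, a contradiction.

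Every term of (7) thus has the form $Y=X+v$ in $G$. An edge with an arc from $v$ into $X$ has coefficient 1 in $c(X)-c(X+v)$, and coefficient 0 in all the other differences. Hence every $\theta_Y$ is zero, which completes the induction.

**Matching the nodes.** Every inclusion between states refines to a chain of successors. So $\phi$ and $\phi^{-1}$ preserve inclusion.

Set $\pi(a)=a'$. For $v\in W\setminus\{a\}$, choose states $X$ and $X+v\subseteq W$ with $v\notin X$, and define $\pi(v)$ by $\phi(X+v)=\phi(X)+\pi(v)$.

This does not depend on $X$. If $X'$ is another choice, put $Z=X\cup X'$. Then $\phi(X)\subseteq\phi(Z)$, while $\phi(X+v)$ is contained in $\phi(Z+v)$ but not in $\phi(Z)$. So $X$ and $Z$ define the same node, and so do $X'$ and $Z$.

It follows that $\phi(X)=\pi(X)$ for all states $X\subseteq W$, and that $\pi$ is a bijection onto $W'=\phi(W)$.

Finally, an arc $u\to v$ is relevant in $G[W]$ exactly when there is a state $X+v\subseteq W$ that avoids $u$, where $v\notin X$ and $X$ is a state or empty. For any such $X$, the rate of the arc is
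$$w(X+v,X+v+u)-w(X,X+u),$$
and this expression is zero if there is no arc. The map $\pi$ preserves all these data. ∎

## C. Proof of Theorem 1(b)

We are given $\bar F=N^{-1}\sum_aF_a$, and $q=\bar F(0)$. Its exponents are cut values of connected sets. Two distinct sets have the same cut only if they are complementary.

In the coefficient of an exponent, the lowest power of $q$ multiplies a sum of functions $\rho$. By (F2), each of them equals 1 when the rates on the cut are zero and the others are positive. So every exponent appears. The exponents span the rates, because
$$2\alpha_{uv}=c(u)+c(v)-c(uv),\tag{8}$$
where $c(u)=c(\{u\})$ and $c(uv)=c(\{u,v\})$. As in part (a), it follows that $\alpha'=M\alpha$ for an invertible rational $M$, and that the averages $\bar P_k$ and $\bar P'_k$ agree identically under $x'=Mx$.

Since both networks have at least five nodes, distinct sets of size at most two have distinct cuts in each of them. The identity for $\bar P_1=N^{-1}\sum_ve^{-c(v)t}$ gives $N=N'$. It also identifies the node sets so that $c(v)=c'(v)$ for all $v$.

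Next,
$$N\bar P_2''(0)=-\sum_u\sum_{v\sim u}x_{uv}\big(c(u)+c(uv)\big)=4\sum_ex_e^2-3\sum_vc(v)^2.$$
Hence $\sum_e x_e^2=\sum_e (x'_e)^2$, so $M$ is orthogonal. The rates of the two networks are then orthonormal bases for the same inner product on linear forms. For $u\ne v$, the inner product of $c(u)$ and $c(v)$ is 1 if the nodes are adjacent and 0 otherwise. So the edge sets coincide.

If $u$ is a leaf with neighbor $v$, then $x_{uv}=c(u)=x'_{uv}$. If neither end of an edge $uv$ is a leaf, consider the coefficient of $e^{-c(uv)t}$ in $N\bar P_2$:
$$\frac{x_{uv}}{c(u)-c(uv)}+\frac{x_{uv}}{c(v)-c(uv)}.$$
By (8), neither denominator is proportional to $x_{uv}$. By the argument for (F1), the forms $c(y)-c(uv)$, $y\in V$, are pairwise non-proportional. The two poles therefore identify the pair $\{u,v\}$. The edge of $G'$ with this exponent must also be $uv$, and (8) gives $x_{uv}=x'_{uv}$. ∎

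## D. Proof of Lemma 7

Let $W$ be the set of nodes within distance $2r+1$ of $\{u,v\}$. Let $S$ be one of $\{u\}$, $\{v\}$ and $\{u,v\}$. Let $H$ be the union of the components of $G[W\setminus S]$ that contain no sensor.

A node at distance $r+1$ from $\{u,v\}$ reaches a sensor inside $W\setminus S$. Any more distant node of $W$ reaches such a node inside $W\setminus S$. So $H$ lies within distance $r$ of $\{u,v\}$.

Consequently all neighbors of $S\cup H$ lie in $W$, and all edges leaving $H$ end in $S$. This gives
$$c(W\setminus H)=c(W)+c(H),\qquad c\big(W\setminus(S\cup H)\big)=c(W)+c(S)-c(H).$$
Adding these identities,
$$c(S)=c(W\setminus H)+c\big(W\setminus(S\cup H)\big)-2c(W).$$
The sets $W$ and $W\setminus H$ are connected and contain a sensor. The third set is anchored or empty, and an empty set contributes zero. Substituting into (8) gives at most 12 terms. ∎

## E. Proof of Lemma 8

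Let $X$ be a state that avoids $J$ and contains a node at distance at least $(2r+1)h$ from $I$. Then $X$ contains a node at distance $(2r+1)i$ from $I$ for each $i=1,\dots,h$.

Each of these nodes has a path of length at most $r$ to a sensor. That sensor lies outside $I$ and within distance $R_1$ of $I$, so it belongs to $J$. The $h$ paths are disjoint, and each crosses $\partial X$. Hence $X$ is not low. This proves the first claim. In particular, there are boundedly many low states when $|I|$ is bounded.

For the second claim, kill the chain with probability $p$ at each jump, and with certainty when it meets $J$. Let $\zeta$ be its lifetime. By (1),
$$F_{I,J}(t)=p^{|J|}q^{|I|}\,\mathbb P(\zeta>t).$$
Write $\zeta=\zeta_{\rm lo}+\zeta_{\rm hi}$, the total times spent in low and in high states. Given the sequence of visited states, the holding times are independent exponentials.

A high state has $c(X)\ge16L/p_0$, so $c(X)/(c(X)-L)\le1+p_0/8$. The chain visits $k$ or more states with probability at most $q^{k-1}$. Therefore
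$$\mathbb E\,e^{L\zeta_{\rm hi}}\le\sum_{k\ge1}q^{k-1}(1+p_0/8)^k\le C.\tag{9}$$

Given the sequence, for $s\ge0$ we have
$$\mathbb P(\zeta_{\rm lo}>s)=\sum_X\omega_Xe^{-c(X)s},\qquad\omega_X=\prod_{Y\ne X}\frac{c(Y)}{c(Y)-c(X)},$$
where $X$ and $Y$ range over the visited low states. The formula remains valid if there are no such states, or if one of them has exit rate zero. Separation gives $|\omega_X|\le\eta^{-C}$. Hence, for every real $s$,
$$\Big|\mathbb P(\zeta_{\rm lo}>s)-\sum_{c(X)<L}\omega_Xe^{-c(X)s}\Big|\le\eta^{-C}e^{-Ls}.$$
For $s\ge0$ this bounds the omitted terms. For $s<0$ it bounds each term separately.

Substitute $s=t-\zeta_{\rm hi}$, take expectations and use (9). This gives the stated expansion, with coefficients at most $\eta^{-C}$. Since $F_{I,J}$ is a finite sum of polynomials times exponentials, these coefficients are the $\kappa_X$. ∎

## F. Proof of Lemma 9

Fix a probe from (5). By (F1) and Condition 1, Lemma 8 applies. Let the constant $m$ bound the number of low states, and let $A=\eta^{-C}$ be the bound in that lemma. We call the sum in Lemma 8 the *true sum*.

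Take $t_0=C_1\log(1/\varepsilon)$ with $C_1$ a large constant, and put $\tau=Ae^{-Lt_0}$. Estimate $F_{I,J}$ to accuracy $\tau$ at the times $t_0,t_0+1,\dots,t_0+2m$.

A *fit* is a sum of at most $m$ terms $\kappa e^{-\lambda t}$ that is within $3\tau$ of all these estimates. We require $\lambda\in[0,L]$ and $\kappa\in[-A,A]$ to lie on a grid of mesh $\varepsilon^{C_2}$. For a large constant $C_2$, the rounded true sum is a fit. All fits can be enumerated in time $\eta^{-C}$.

*Retain* a multiple of $\varepsilon$ in $[0,L]$ if every fit has an exponent within $2\varepsilon$ of it. Since the rounded true sum is a fit, every retained number is within $3\varepsilon$ of the cut value of a low state.

Conversely, let $X$ be a state of size at most $K$ that avoids $J$. It is low, with $c(X)\le L-1$, and $|\kappa_X|\ge\eta$ by Condition 2. Suppose that some fit has no exponent within $\varepsilon$ of $c(X)$.

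The difference between the true sum and this fit is at most $5\tau$ at the sample times. It has at most $2m$ terms, and each exponent $\lambda\ne c(X)$ is at distance at least $\varepsilon$ from $c(X)$. Let $\sigma$ shift time by one unit. Apply the operator $\prod_{\lambda\ne c(X)}(\sigma-e^{-\lambda})$ to the difference, and evaluate at $t_0$. Only the term of $X$ remains, so
$$\eta\,e^{-(L-1)t_0}\big(e^{-L}\varepsilon\big)^{2m}\le2^{2m}\cdot5Ae^{-Lt_0}.$$
This is false for large $C_1$. Hence the multiple of $\varepsilon$ nearest to $c(X)$ is retained.

The list consists of the halves of all signed sums of at most 12 retained numbers, taken from any of the probes. These are multiples of $\varepsilon/2$ in a bounded interval. Property 2 follows from the $3\varepsilon$ bound above.

For property 1, apply Lemma 7 to an edge within distance $\ell$ of $a$. Each nonempty set $X$ in that lemma has size at most $K$ and lies within distance $R$ of $a$. Thus $I=X\cap O$ is contained in $O_a$. For the corresponding probe, $X$ is a state that avoids $J$, so an approximation of $c(X)$ is retained. ∎

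## G. Proof of Lemma 10

Let $\mathcal Q$ be the generator of the chain, and let $f(X)=q^{|X|}$. Then $F_a^{(j)}(t)=\mathbb E\,\mathcal Q^jf(B_t)$. In particular, $F_a^{(j)}(0)$ is an integer polynomial in $q$ and the rates within distance $j$ of $a$. It is homogeneous of degree $j$ in the rates.

Moreover,
$$|\mathcal Q^jf(X)|\le\big(2d(|X|+j)\big)^jq^{|X|}.$$
So the derivatives of $F_a$ of order at most $\ell+1$ are bounded, uniformly in $t$ and $N$. Finite differences with step $\varepsilon/C$ therefore estimate $q$ and all $F_a^{(j)}(0)$, $j\le\ell$, to within $\varepsilon$.

**Some candidate is accepted.** Take the true ball of radius $\ell$, and replace each rate by a listed number within $18\varepsilon$. This candidate passes (T1) by Condition 1. With the true parameters, its derivatives up to order $\ell$ equal those of $F_a$. The approximations change them by $O(\varepsilon)$, so it also passes (T2).

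**Every accepted candidate is correct.** Let $G'$ be accepted. For each of its edges, choose a form $M_e$ as in Lemma 9, with $|\tilde\alpha_e-M_e(\alpha)|\le18\varepsilon$.

There are boundedly many of these forms, and their coefficients are bounded half-integers. If they were linearly dependent, Cramer's rule would give an integer relation with entries at most a constant, which we take as $U$. That relation would violate (T1). So the forms $M_e$ are linearly independent.

Let $F'$ be the survival function of the root of $G'$. For $j\le\ell$, the expression
$$2^j\Big((F')^{(j)}(0;q,Mx)-F_a^{(j)}(0;q,x)\Big)$$
is an integer polynomial of bounded degree and coefficients, in $q$ and rates within bounded distance of $a$. By (T2), its absolute value at the true parameters is at most $\eta/2+O(\varepsilon)<\eta$. By Condition 1 it is the zero polynomial.

Comparing powers of $q$, the functions $P_k(t;x)$ and $P'_k(t;Mx)$ have the same derivatives at $t=0$ up to order $\ell$, for every $x$. For $k\le K$, each is a linear functional of the exponential of a matrix of order at most $\ell/2$, namely the generator restricted to states of size at most $K$. Their difference satisfies a monic linear differential equation of order at most $\ell$ with zero initial data. It therefore vanishes.

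Apply Lemma 3 with $W$ the ball of radius $r+2$ around $a$. Both networks are undirected, so $G[W]$ is isomorphic to $G'[W']$ with the same rate forms. The set $W'$ lies in the ball of radius $r+2$ of $G'$. The same argument with the networks exchanged shows that the two balls have equal size, so $W'$ is that ball. Each $M_e$ on it is the corresponding true rate, which gives the error bound. ∎

## H. Proof of Proposition 4

We first record a sublevel estimate. Let $\Omega\subset\mathbb C^s$ be a connected open set containing a compact real box. Let $\mathcal F$ be a uniformly bounded family of holomorphic functions on $\Omega$ that are real at real points. Suppose that no sequence in $\mathcal F$ tends to zero locally uniformly. Then there are $C,\gamma>0$ such that, for all $f\in\mathcal F$,
$$\operatorname{vol}\{x\text{ in the box}:|f(x)|\le\eta\}\le C\eta^\gamma.\tag{10}$$

Indeed, by Montel's theorem the closure of $\mathcal F$ is compact, and it does not contain zero. For each $f_0$ in the closure and each point $x_0$ of the box, some real directional derivative of some order $k\ge0$ is nonzero at $x_0$. It stays bounded away from zero near $(f_0,x_0)$. The case $k=0$ is immediate. For $k\ge1$, use the following standard estimate on parallel lines: if $|g^{(k)}|\ge b$ on an interval, then $\{|g|\le\eta\}$ has measure at most $C_k(\eta/b)^{1/k}$ (see Carbery et al., 1999). A finite cover gives (10).

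Condition 1 involves a bounded family of nonzero polynomials, so (10) applies to it directly.

For Condition 2, fix one of the boundedly many choices of $I$, $J$ and $X$. Keep as variables $q$ and the rates of the edges that meet a low state. By Lemma 8 there are boundedly many of these. Condition on all other rates, and put
$$f=p^{-|J|}\kappa_X\prod_{Y\text{ low},\ Y\ne X}\big(c(Y)-c(X)\big).$$
By (1) and (3),
$$p^{-|J|}\kappa_X=\sum q^{|X_k|}\prod_{j=1}^kw(X_{j-1},X_j)\prod_{j:\,X_j\ne X}\frac1{c(X_j)-c(X)},$$
where the sum is over the chains from $I$ that visit $X$ and avoid $J$. The product in $f$ clears all denominators that come from low states.

Let $\Omega$ be the product of the disc $|q|<1-p_0/2$ with a small complex neighborhood of the box of rates. Choose the neighborhood so small that every high state $Y$ satisfies
$$|c(Y)-c(X)|\ge1\qquad\text{and}\qquad\sum_Z|w(Y,Z)|\le(1+p_0/4)\,|c(Y)-c(X)|.$$
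This can be done uniformly in the network, because on the real box $c(Y)\ge16L/p_0$ and $c(X)<L$.

The low states contribute a bounded factor in total. So the chains with $k$ jumps contribute at most $C\big((1-p_0/2)(1+p_0/4)\big)^k$ to $|f|$. Thus $f$ is holomorphic and bounded on $\Omega$, uniformly in the network and in the conditioned rates.

The coefficient of $q^{|X|}$ in $f$ is $\rho_X\prod_Y(c(Y)-c(X))$. All states inside $X$ are low, so this is an integer polynomial of bounded degree. It is nonzero by (F1) and (F2). Such polynomials cannot tend to zero, so neither can the functions $f$.

Hence (10) applies. On the real box we have $|f|\le C|\kappa_X|$. The density bound and a union bound finish the proof. ∎

## I. Proof of Theorem 11

**(a)** Let $S_r$ be the number of unlabeled rooted trees of depth at most $r$ with at most two children per node. Then $S_1=3$ and
$$S_r=\binom{S_{r-1}+2}{2}\ge\frac{S_{r-1}^2}{2}.$$
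Hence $S_r\ge(3/2)^{2^{r-1}}$. Choose one of these trees uniformly, and draw its rates.

The observation $t_a$ is zero with probability $p$. Otherwise it has the law of the lifetime in Appendix E, with $I=\{a\}$ and $J=\emptyset$. Let $k=\lceil C\log(n+1)\rceil$, where $C$ now depends only on $\alpha_0$ and $p_0$.

Except with probability $q^k$, the chain visits at most $k$ states. Each of these has exit rate in $[\alpha_0,3k]$, unless it is the whole tree. Run these states with a Poisson clock of rate $3k$, jumping at each tick with probability $c(X)/(3k)$. A state other than the whole tree lasts more than $k^2$ ticks with probability at most $e^{-\alpha_0k/3}$.

So, except with probability $q^k+ke^{-\alpha_0k/3}\le1/(4n)$, the observation is the time of tick number $j$ for some $j\in\{0,\dots,k^3\}\cup\{\infty\}$. The index $j$ is independent of the clock.

Up to total variation distance $1/4$, the $n$ observations can therefore be generated from the histogram of their indices, by a rule that does not depend on the network. There are at most $(n+1)^{k^3+2}$ histograms. Any estimator thus succeeds with probability at most
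$$\frac14+\frac{(n+1)^{k^3+2}}{S_r}.$$
Success with probability $2/3$ forces $\log^4(n+1)\ge2^r/C$, which gives the claim.

**(b)** Start from the triangular prism. Obtain $H_1$ by subdividing a triangle edge, and $H_2$ by subdividing an edge that joins the two triangles. Root each graph at its new node. Both have 7 nodes, 10 edges and depth at most 3. Lalovic & Kiss (2026, Lemma 2.2) show that they are not isomorphic, and that with unit rates the process $|B_t|$ started at the root has the same law in both.

Take a path of $k=\lfloor N/7\rfloor$ sensors. Attach to each sensor, by its root, a copy of $H_1$ or $H_2$ chosen by a fair coin. Draw the ten rates of each copy independently of the coins.

A copy affects the data only through the first time at which one of its non-root sources reaches its root inside the copy. This time has survival function $\mathbb E\,q^{|B_t|-1}$. With unit rates, its law does not depend on the coin.

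Let $\xi=Ck^{-1/10}$. With probability at least $0.9$, some copy has all ten rates in $[1-\xi,1]$. Take the first such copy, and condition on all rates and all other coins.

An exponential law with rate in $[1-\xi,1]$ is within $\xi$ of the unit exponential law in total variation. So the two values of the remaining coin give laws for the data that are within $20n\xi$ of each other. Exact recovery determines this coin, and hence has probability at most $0.1+\tfrac12+10n\xi$. For this to reach $2/3$, we need $n\ge c_0N^{1/10}$. ∎
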